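\documentclass[letterpaper,10pt,conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}

\title{A short proof that finding fixed-complexity polyhedral Lyapunov functions is NP-hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider the problem of deciding whether a hybrid linear system
has a Lyapunov function that is the maximum of $m$ linear functions.
Berger and Sankaranarayanan showed that this is NP-hard already for $m=2$.
We give a shorter proof, by reduction from hypergraph coloring.
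Each vertex flows toward the barycenter of each edge that contains it.
The velocities on an edge sum to zero, so no single linear piece can decrease along all of them.
Like the original proof, the result for $m=2$ requires the function to be positive
only on the domains of the modes.
If positivity is required on all of $\R^d\setminus\{0\}$,
then at least $d+1$ pieces are needed and the case $m=2$ is trivial.
The same reduction shows that this version is NP-hard for $m=d+1$.
\end{abstract}

\section{Introduction}

Lyapunov functions are the standard certificates of stability for dynamical systems.
For hybrid linear systems, whose linear dynamics depend on the region in which the state lies,
maxima of linear functions are natural candidates.
The size of such a certificate is its number of linear pieces,
and one would like to know whether a certificate of a prescribed size exists.

Berger and Sankaranarayanan \cite[Theorem~2]{berger2022learning} state that this question
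is NP-hard, even with two pieces.
Their proof starts from Not-All-Equal 3-SAT.
It uses one family of modes to give the two pieces opposite signs on each variable,
a second family to test the clauses,
and two auxiliary coordinates, one to host the clause modes and one to couple the two families.

In this paper, we obtain the result with a single family of modes and no auxiliary coordinate.
We color each vertex of a hypergraph by a piece that attains the maximum there.
Adding up the decrease conditions on an edge shows that the coloring is proper,
with no analysis of the signs or sizes of the coefficients.
Conversely, the indicator vectors of the color classes serve as the pieces.

We also address a discrepancy in \cite{berger2022learning}.
The problem is defined there with positivity at every nonzero state,
but the proof checks positivity only on the domains of the modes.
Under the definition as written, the assertion for $m=2$ is false unless $\mathrm{P}=\mathrm{NP}$
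(Proposition~\ref{pro-few}).
We therefore prove hardness under both readings:
with two pieces for the one used in the original proof,
and with the least possible number of pieces for the one in the original definition.

\par\noindent\emph{Comparison with the literature.}
The only earlier proof that we know of is the one in \cite{berger2022learning},
from which we keep the use of coordinate half-axes as domains.
The same authors later treated synthesis with no bound on the number of pieces
\cite{berger2022counterexample}.

Encoding colorings by linear pieces is a classical idea in the study of polyhedral separation.
Megiddo \cite{megiddo1988} proved that separating two point sets by two hyperplanes is NP-complete.
Blum and Rivest \cite{blum1988} reduced hypergraph $2$-coloring to the training of a three-node network
by placing the vertices at the standard basis vectors.
The construction closest to ours is that of Gottlieb et al.\ \cite[\S3.1]{gottlieb2018},
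who separate the basis vectors from the midpoints of the edges of a graph,
using multiples of the indicator vectors of the color classes as normals.
Duguet et al.\ \cite{duguet2026} similarly color points by linear pieces
in piecewise linear approximation.
We borrow this encoding.
Our contribution is to enforce it through velocities that sum to zero,
and to extend it to functions that are positive definite on the whole space.

\par\noindent\emph{Organization.}
Section~\ref{sec-problem} defines the problem and states the theorem.
Section~\ref{sec-reduction} contains the reduction and the complete proof.

\par\noindent\emph{Notation.}
We write $[n]$ for $\{1,\ldots,n\}$ and $e_1,\ldots,e_d$ for the standard basis of $\R^d$.

\section{Preliminaries and Problem Description}\label{sec-problem}

\subsection{Hybrid linear systems}

We use the model of \cite{berger2022learning}.
A \emph{hybrid linear system} is a finite list of \emph{modes} $(\calH_q,A_q)$, $q\in Q$.
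The \emph{domain} $\calH_q\subseteq\R^d$ is a closed polyhedral cone,
and $A_q\in\R^{d\times d}$ is the \emph{flow matrix}.
Domains may overlap and need not cover $\R^d$.
The state evolves according to
\[
\dot x\in\calF(x)=\{A_qx : q\in Q,\ x\in\calH_q\}.
\]
As input to an algorithm, the matrices are rational
and the cones are given by rational linear inequalities.

\subsection{Polyhedral Lyapunov functions}

Given \emph{pieces} $c_1,\ldots,c_m\in\R^d$, let $V(x)=\max_{i\in[m]}c_i^\top x$.
An index $i$ is \emph{active} at $x$ if $c_i^\top x=V(x)$.
For a set $X\subseteq\R^d$ containing all the domains, consider the conditions
\begin{itemize}
\item[(C1)] $V(x)>0$ for every nonzero $x\in X$;
\item[(C2)] $c_i^\top v<0$ whenever $x\neq0$, $v\in\calF(x)$ and $i$ is active at $x$.
\end{itemize}

Given a system and an integer $m\geq2$, the problem $m$-\textsc{Lyap-Fun-Exists} asks
whether some $c_1,\ldots,c_m$ satisfy (C1) and (C2).
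In the \emph{domain version}, $X=\bigcup_q\calH_q$;
this is the version treated in \cite[Appendix~A]{berger2022learning}.
In the \emph{global version}, $X=\R^d$;
this is the version defined by \cite[Eq.~(1)]{berger2022learning}.

\begin{theorem}\label{thm-main}
Both versions of $m$-\textsc{Lyap-Fun-Exists} are NP-hard. More precisely:
\begin{itemize}
\item[(a)] the domain version is NP-hard for $m=2$;
\item[(b)] the global version is NP-hard for $m=d+1$.
\end{itemize}
\end{theorem}

\begin{proof}
See Section~\ref{sec-reduction}.
\end{proof}

The next fact explains the value of $m$ in (b).
It is not used in the proof of the theorem.

\begin{proposition}\label{pro-few}
The global version has a negative answer whenever $m\leq d$.
For $m=2$, it is decidable in polynomial time.
\end{proposition}

\begin{proof}
See the Appendix.
\end{proof}

\subsection{Hypergraph coloring}

A \emph{hypergraph} $(P,\calE)$ consists of a finite set $P$ of \emph{vertices}
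and a family $\calE$ of nonempty subsets of $P$, called \emph{edges}.
A map $P\to[m]$ is a \emph{proper $m$-coloring} if it is constant on no edge.
The only external result that we use is that
deciding whether a hypergraph has a proper $2$-coloring is NP-complete \cite{lovasz1973}.
This is also immediate from Not-All-Equal 3-SAT:
take the literals as vertices, and the clauses and the pairs $\{z,\neg z\}$ as edges.

\section{Reduction from Hypergraph Coloring}\label{sec-reduction}

We first attach a system to a hypergraph and relate its pieces to colors.
We then deduce the two parts of Theorem~\ref{thm-main}.

\subsection{Construction}

Let $(P,\calE)$ be a hypergraph with $P\subseteq\{\pm e_1,\ldots,\pm e_d\}$.
For every edge $E$ and every $p\in E$, introduce the mode
\[
\calH_{p,E}=\R_{\geq0}\,p,\qquad
A_{p,E}=\sum_{p'\in E}(p'-p)\,p^\top .
\]
This system can be written down in polynomial time.
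The velocity $A_{p,E}\,p=\sum_{p'\in E}(p'-p)$ points from $p$ toward the barycenter of $E$.
Since (C2) is invariant under positive scaling of $x$, it says exactly that
\begin{equation}\label{eq-decrease}
\sum_{p'\in E}\bigl(c_i^\top p'-c_i^\top p\bigr)<0
\end{equation}
for every edge $E$, every $p\in E$ and every $i$ active at $p$.

\begin{lemma}\label{lem-color}
(i) If $c_1,\ldots,c_m$ satisfy (C2), then $(P,\calE)$ has a proper $m$-coloring.

(ii) Conversely, given a proper $m$-coloring, (C2) holds for any pieces such that,
for all $i\in[m]$ and $p\in P$,
\begin{equation}\label{eq-indicator}
c_i^\top p=1\ \text{ if $p$ has color $i$},\qquad c_i^\top p\leq0\ \text{ otherwise}.
\end{equation}
\end{lemma}

\begin{proof}
(i) Color each vertex by an index active at it.
If all vertices of an edge $E$ had color $i$,
then summing \eqref{eq-decrease} over $p\in E$ would give $0<0$.

(ii) The only index active at $p$ is its color $i$.
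Each term of \eqref{eq-decrease} is zero if $p'$ has color $i$, and negative otherwise.
The second case occurs because the coloring is proper.
\end{proof}

\subsection{Two Pieces}

\begin{proof}[Proof of Theorem~\ref{thm-main}(a)]
Given a hypergraph with $d$ vertices, name them $e_1,\ldots,e_d$ and form the system above.
If two pieces satisfy (C2), then the hypergraph has a proper $2$-coloring by Lemma~\ref{lem-color}(i).
Conversely, given a proper $2$-coloring, let $c_i$ be the sum of the vertices of color $i$.
Then \eqref{eq-indicator} holds, which gives (C2).
Moreover, $V=1$ at every vertex, which gives (C1) on the domains.
\end{proof}

\begin{example}\label{exa-running}
For the single edge $\{e_1,e_2,e_3\}$, the velocities at $e_1,e_2,e_3$ are the columns of
\[
\begin{bmatrix}-2&1&1\\1&-2&1\\1&1&-2\end{bmatrix}.
\]
They sum to zero, so one piece is not enough.
The color classes $\{e_1,e_2\}$ and $\{e_3\}$ give $V(x)=\max\{x_1+x_2,\,x_3\}$,
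whose derivatives along these velocities are $-1$, $-1$ and $-2$.
\end{example}

\subsection{Positivity on the Whole Space}

The global version needs $d-1$ further pieces.
We add $d-1$ vertices that use up their colors.

\begin{proof}[Proof of Theorem~\ref{thm-main}(b)]
Given a hypergraph on $e_1,\ldots,e_d$, add the vertices $-e_1,\ldots,-e_{d-1}$,
and join each new vertex to every other vertex, old or new, by an edge of size two.
Form the system of the enlarged hypergraph.

If $d+1$ pieces satisfy (C2), then Lemma~\ref{lem-color}(i) gives a proper $(d+1)$-coloring.
Each new vertex is alone in its color class,
so the original hypergraph is properly colored by the two remaining colors.

Conversely, take a proper $2$-coloring of the original hypergraph.
Let $S_i$ be the set of $k$ such that $e_k$ has color $i$,
with the colors named so that $d\in S_2$.
Extend the coloring properly by giving $-e_k$ the color $k+2$, and set
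\begin{gather*}
c_1=-e_d+\sum_{k\in S_1}e_k,\qquad c_2=\sum_{k\in S_2}e_k,\\
c_{k+2}=-e_k\quad\text{for } k\in[d-1].
\end{gather*}
Since $-e_d$ is not a vertex, these pieces satisfy \eqref{eq-indicator}, and hence (C2).
To check (C1), suppose that $V(x)\leq0$.
The pieces $c_{k+2}$ give $x_k\geq0$ for $k<d$,
and $c_1$ gives $x_d\geq\sum_{k\in S_1}x_k\geq0$.
Then $c_2$ forces $x_k=0$ for all $k\in S_2$.
In particular $x_d=0$, so $x_k=0$ for all $k\in S_1$ as well.
Thus $x=0$.
\end{proof}

\begin{remark}
Hardness does not depend on the domains covering only a union of rays.
Add a mode with flow matrix $-I$, whose domain is $\R_{\geq0}^d$ in (a) and $\R^d$ in (b).
This only adds constraints, so Lemma~\ref{lem-color}(i) still applies.
The functions constructed above are positive at the nonzero points of the new domain,
and there an active piece satisfies $c_i^\top(-x)=-V(x)<0$.
In particular, (b) holds for systems whose domains cover $\R^d$,
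for which the two versions of the problem coincide.
\end{remark}

\section{Conclusions}

The NP-hardness of finding a polyhedral Lyapunov function with a prescribed number of pieces
follows from the fact that a linear function cannot decrease along velocities that sum to zero.
One construction gives hardness with two pieces when positivity is required on the domains,
and with $d+1$ pieces when it is required everywhere.
The reduction relies on state-dependent domains,
so it does not cover switched systems in which every domain is $\R^d$.

\appendix[Proof of Proposition~\ref{pro-few}]

If $m\leq d$, then some $x\neq0$ is orthogonal to $c_1,\ldots,c_{m-1}$.
Replacing $x$ by $-x$ if necessary, we have $c_m^\top x\leq0$.
Hence $V(x)\leq0$, and (C1) fails for $X=\R^d$.

For $m=2$, this leaves only $d=1$, where the flow matrices are scalars.
Under (C1), a piece active at $x\neq0$ has $c_ix>0$,
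so (C2) holds exactly when $A_q<0$ for every mode with $\calH_q\neq\{0\}$.
Since $V(x)=\max\{x,-x\}$ satisfies (C1), checking these signs decides the problem.

\end{document}
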